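# Order-optimal bounds on the estimation error of MCMC algorithms that cycle through their kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Łatuszyński, Miasojedow and Niemiro bounded the mean square error (MSE) of an MCMC average under drift and small set conditions, without assuming aperiodicity. We determine how far such bounds extend when several kernels, sharing these conditions and a stationary law, are applied in a deterministic order. Two alternating kernels can already make the average inconsistent. Suppose therefore that the minorizing measure gives mass at least $\delta$ to the small set. Under geometric drift with parameters $\lambda,K$ and minorization constant $\beta$, and for centred targets bounded by $V^{1/2}$, the worst asymptotic value of $n\cdot\mathrm{MSE}$ over cycles of length at most $k\ge2$ is
$$
\frac{K}{(1-\lambda)^2}+\frac{K\min\{k,(1-\lambda)^{-1}\}^2}{\beta^2\delta(1-\lambda)},
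$$
up to absolute constants. The upper bound is nonasymptotic and holds for all parameter values. The lower bound uses nonreversible kernels and requires $K\ge2$, $\beta\delta\le1/2$ and $1-\lambda\le1/56$. We also prove both bounds for polynomial drift with exponent $\alpha\ge2/3$ and centred targets bounded by $V^{3\alpha/2-1}$.

## 1. Introduction

Consider a probability measure $\pi$ on a Polish space $\mathcal X$ and an integral $\theta:=\pi(f)$. An MCMC algorithm generates $X_0,X_1,\dots$ and reports
$$
\hat\theta_n:=\frac1n\sum_{t=0}^{n-1}f(X_t).
$$
We measure its accuracy by $\mathrm{MSE}:=\mathbb E(\hat\theta_n-\theta)^2$.

Łatuszyński, Miasojedow and Niemiro [11] bound the MSE when all steps use one kernel, which satisfies a drift condition towards a small set $J$. Under geometric drift and $|f-\theta|\le V^{1/2}$, their Theorems 3.1 and 4.2 and Proposition 4.5 give a leading term no larger than
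$$
\frac{12K}{\beta(1-\lambda)^2}\cdot\frac1n. \tag{1.1}
$$
They point out two advantages over bounds derived from convergence rates: aperiodicity is unnecessary, and the dependence on $\beta$ and $1-\lambda$ is much better.

We ask whether these advantages survive when the kernel changes from step to step. Let $X_t\sim P_t(X_{t-1},\cdot)$, where every $P_t$ preserves $\pi$ and satisfies the *same* drift and small set conditions. For example, one might vary a tuning parameter. The conditions are preserved by mixtures, so (1.1) remains valid if the kernels are drawn i.i.d. at random.

A deterministic order behaves differently. In Section 6.1, two aperiodic kernels on six states give an inconsistent estimator when they alternate. We therefore add the strong aperiodicity condition $\nu(J)\ge\delta$, where $\nu$ is the minorizing measure.

Our main result identifies the worst-case leading term of the MSE, up to absolute constants, jointly in $\lambda,K,\beta,\delta$ and the maximal cycle length $k$. It covers the drift conditions and target functions of Theorems 4.2 and 5.2 of [11]. The lower bound needs $k\ge2$, $K\ge2$, $\beta\delta\le1/2$ and $K^{1-\alpha}/(1-\lambda)\ge56$, where $\alpha=1$ for geometric drift.

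In this range, the order (1.1) survives exactly as long as
$$
\min\{k,(1-\lambda)^{-1}\}^2=O\Big(\frac{\beta\delta}{1-\lambda}\Big).
$$
For unrestricted schedules the correct order is $K\beta^{-2}\delta^{-1}(1-\lambda)^{-3}n^{-1}$, for every $\alpha\in[2/3,1]$.

Section 2 fixes notation. Section 3 proves a general inequality that uses no drift condition. Upper and lower bounds are stated in Sections 4 and 5, and the examples are constructed in Section 6. The remaining proofs occupy Sections 7 and 8.

### 1.1. Related nonasymptotic results

For a *single kernel*, Łatuszyński and Niemiro [12] derive MSE bounds from the convergence rates of Baxendale [4], under strong aperiodicity. Glynn, Lin and Liu [6] give computable bounds for Poisson's equation. Section 6.3 shows that the method of [12] cannot detect the dependence on $k$, however accurate the rates supplied to it.

For *time-inhomogeneous chains*, the closest quantitative results are those of Douc, Moulines and Rosenthal [5] and Andrieu, Fort and Vihola [3]. They bound distances between marginal laws by coupling. This requires a drift condition for a pair of chains, usually obtained by taking the small set to be a sufficiently large level set of $V$. Like [11], we make no such requirement. Limit theorems for inhomogeneous and cyclic samplers appear in [8, 9, 10], and asymptotic variances for two alternating reversible kernels are compared in [2, 13]. We know of no earlier matching bounds on the MSE of such samplers.

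Concerning *lower bounds*, our worst-case formulation follows Qin and Hobert [14], who study convergence rates of homogeneous chains. Nearly deterministic cycles, on which Section 6.2 is built, are a familiar source of slow convergence (cf. [4, 14]). It is also known that alternating ergodic kernels can destroy ergodicity [15]. Section 6.1 shows that common drift and small set conditions do not prevent this.

The martingale decomposition in Section 3 is standard for inhomogeneous chains [16]. The way we use it resembles the space-time Poincaré inequalities of kinetic theory [1]. The drift calculations in Section 7 adapt those of [7, 11].

## 2. Schedules, regeneration and notation

A *schedule* is a deterministic sequence $(P_t)_{t\ge1}$ of Markov kernels with $\pi P_t=\pi$. It has *period at most $k$* if $P_{t+j}=P_t$ for some $1\le j\le k$ and all $t$. The value $k=\infty$ means that the schedule is unrestricted.

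**Assumption 2.1 (Small set and strong aperiodicity).** There are a Borel set $J$ with $\pi(J)>0$, a probability measure $\nu$ and numbers $\beta,\delta\in(0,1]$ such that
$$
P_t(x,\cdot)\ge\beta\,\mathbb I_J(x)\,\nu(\cdot)\quad\text{for all }t\text{ and }x,\qquad \nu(J)\ge\delta .
$$

Put $u:=\beta\pi(J)$. Integrating the minorization against $\pi$ gives
$$
u\nu\le\pi. \tag{2.1}
$$

We write $\mathbb E_{s,\mu}$ for the chain started at time $s$ from $\mu$, and $\|Z\|_{s,\mu}:=(\mathbb E_{s,\mu}|Z|^2)^{1/2}$. Here $\mu$ may be a point or a finite measure, and $s=0$ is omitted. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$, and $\bar f:=f-\theta$.

The split chain is constructed as in [11, Section 2]. Given $X_t$, draw $\Gamma_t\in\{0,1\}$ with mean $\beta\mathbb I_J(X_t)$. Then draw $X_{t+1}$ from $\nu$ if $\Gamma_t=1$, and from the residual kernel of $P_{t+1}$ otherwise. For a chain started at time $s$, let
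$$
T:=\min\{t>s:\Gamma_{t-1}=1\},\qquad S_t:=\min\{r\ge t:X_r\in J\}.
$$
Given $T=j$, the process $(X_t)_{t\ge j}$ is the chain started from $\nu$ at time $j$. Its law depends on $j$, so the tours are no longer i.i.d.

## 3. A general inequality for sums over the small set

We begin with functions that vanish outside $J$. They may depend on time and need not be centred. The general case is reduced to this one in Section 8.

**Theorem 3.1.** *Let Assumption 2.1 hold. Suppose $y_0,\dots,y_{n-1}\in L^2(\pi)$ vanish outside $J$, and put $H_t:=\sum_{s<t}\pi(y_s)$. Then*
$$
\Big\|\sum_{t<n}y_t(X_t)\Big\|_\pi\le\frac52\Big(\frac1\beta\sum_{t<n}\|y_t\|^2\Big)^{1/2}+5\Big(\frac1{\beta^2\delta\,\pi(J)}\sum_{t<n}H_t^2\Big)^{1/2}. \tag{3.1}
$$

**Remark 3.2.** Aperiodicity enters only through the second term. For a constant schedule and a fixed target, the reduction in Section 8 gives $H_t=0$. This agrees with the absence of an aperiodicity assumption in [11].

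*Proof of Theorem 3.1.* Let $v$ be the square of the left side of (3.1). Let $a$ and $b$ be the two square roots on the right side. Set $h_n:=0$ and, for $t<n$,
$$
g_t:=P_{t+1}h_{t+1},\qquad h_t:=y_t+g_t .
$$
Then
$$
\sum_{t<n}y_t(X_t)=h_0(X_0)+\sum_{t=1}^n\big(h_t(X_t)-g_{t-1}(X_{t-1})\big),
$$
and the summands on the right are orthogonal. Their second moments are $d_0^2:=\|h_0\|^2$ and $d_t^2:=\|h_t\|^2-\|g_{t-1}\|^2$. Hence
$$
v=\sum_{t=0}^nd_t^2=\sum_{t<n}\big(\|y_t\|^2+2\langle y_t,g_t\rangle\big). \tag{3.2}
$$

Put $c_t:=\nu(h_t)$, which is well defined by (2.1). For $t\ge1$, the minorization gives
$$
\begin{aligned}
d_t^2&\ge\beta\int_J\pi(dx)\int\nu(dx')\,\big(h_t(x')-g_{t-1}(x)\big)^2\\
&=u\,\nu\big((h_t-c_t)^2\big)+\beta\,\|\mathbb I_J(g_{t-1}-c_t)\|^2 .
\end{aligned}\tag{3.3}
$$

The key step is to control the variation of $c_t$ in time. Take the $L^2(\mathbb I_J\nu)$ norm of the identity
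$$
c_t-c_{t+1}=(c_t-h_t)+y_t+(g_t-c_{t+1}).
$$
By (2.1), (3.3) and $\nu(J)\ge\delta$,
$$
\sqrt{u\delta}\,|c_t-c_{t+1}|\le d_t+\|y_t\|+\beta^{-1/2}d_{t+1},\qquad1\le t<n. \tag{3.4}
$$

Since $H_0=c_n=0$, summation by parts yields
$$
\sum_{t<n}\langle y_t,g_t\rangle=\sum_{t<n}\langle y_t,\mathbb I_J(g_t-c_{t+1})\rangle+\sum_{t=1}^{n-1}(c_t-c_{t+1})H_t .
$$
Apply the Cauchy–Schwarz inequality to both sums. By (3.3), the first is at most $a\sqrt v$. By (3.4) and $\beta\le1$, the second is at most $b(2\sqrt v+a)$. Thus (3.2) gives
$$
v\le a^2+2ab+2(a+2b)\sqrt v\le(a+2b)^2+2(a+2b)\sqrt v .
$$
It follows that $\sqrt v\le(1+\sqrt2)(a+2b)$, which implies (3.1). ∎

## 4. Upper bounds under geometric and polynomial drift

The next condition is Assumption 5.1 of [11], imposed on every kernel. For $\alpha=1$ it is their geometric drift condition.

**Assumption 4.1 (Drift).** There are a Borel function $V:\mathcal X\to[1,\infty)$ and constants $\lambda\in[0,1)$, $\alpha\in[2/3,1]$ and $K<\infty$ such that, for all $t$,
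$$
P_tV(x)\le\begin{cases}V(x)-(1-\lambda)V(x)^\alpha,&x\notin J,\\ K,&x\in J.\end{cases}
$$

Write
$$
\varepsilon:=1-\lambda,\qquad B:=\frac K\varepsilon,\qquad L:=\frac{K^{1-\alpha}}\varepsilon,\qquad F:=V^{3\alpha/2-1}.
$$
Note that $B,L,F\ge1$. The number $L$ is the time scale on which the drift acts at the level $V=K$. Define $\Lambda_k:=\Lambda^{\rm exc}+\Lambda^{\rm res}_k$, where
$$
\Lambda^{\rm exc}:=\frac{B^{2-1/\alpha}}{\varepsilon},\qquad
\Lambda^{\rm res}_k:=\frac{K^{2\alpha-1}\min\{k,L\}^2}{\varepsilon\beta^2\delta}.
$$
The first term accounts for long excursions from $J$. The second accounts for resonance between the schedule and the returns to $J$.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold for a schedule of period at most $k\le\infty$, and let $|\bar f|\le F$. For every initial law $\xi$ and every $n\ge1$,*
$$
\sqrt{\mathbb E_\xi(\hat\theta_n-\theta)^2}\le70\sqrt{\frac{\Lambda_k}n}+\frac{3\sqrt{\xi(V^\alpha)}}{\varepsilon n}+\frac{C\,(B/\beta)^{3/2}\Lambda_\infty}{n},
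$$
*where $C=3\cdot10^5$.*

**Remark 4.3.** We have not optimized the numerical constants. Optimality is claimed only for the order of the leading term.

## 5. Lower bounds

**Theorem 5.1.** *Let $\alpha\in[2/3,1]$, $2\le k\le\infty$ and*
$$
K\ge2,\qquad\beta\delta\le\tfrac12,\qquad L\ge56. \tag{5.1}
$$

*(i) For every $\gamma\ge0$ there are a finite state space, a schedule of period at most $k$ satisfying Assumptions 2.1 and 4.1, and functions $f_1,f_2$ with $\pi(f_i)=0$ and $|f_i|\le V^\gamma$, with the following property. For every $\xi$ and every $n\ge30L\min\{k,L\}^2/(\beta^2\delta)$, at least one of the two functions has*
$$
\mathbb E_\xi(\hat\theta_n-\theta)^2\ge10^{-10}\,\frac{K^{2\gamma}L\min\{k,L\}^2}{\beta^2\delta\,n}.
$$
*For $\gamma=3\alpha/2-1$, the right side equals $10^{-10}\Lambda_k^{\rm res}/n$.*

*(ii) There are a constant schedule on three states satisfying the same assumptions, and a function with $|\bar f|\le F$, for which $\lim_n n\,\mathbb E_\xi(\hat\theta_n-\theta)^2\ge\frac3{16}\Lambda^{\rm exc}$ for every $\xi$.*

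Theorems 4.2 and 5.1 together give the main result.

**Corollary 5.2.** *Fix parameters as in Theorem 5.1. Then*
$$
\tfrac12\,10^{-10}\,\Lambda_k\le\sup\ \limsup_{n\to\infty}\,n\,\mathbb E_\xi(\hat\theta_n-\theta)^2\le4900\,\Lambda_k .
$$
*The supremum is over all state spaces, all schedules of period at most $k$ satisfying Assumptions 2.1 and 4.1, all $f$ with $|\bar f|\le V^{3\alpha/2-1}$, and all $\xi$ with $\xi(V^\alpha)<\infty$.*

**Remark 5.3.** The lower bounds hold for $\xi=\pi$, so they are not caused by initial bias.

**Remark 5.4.** The exponent $3\alpha/2-1$ of [11, Theorem 5.2] has an exact meaning here. For $k=\infty$, Theorem 5.1(i) gives the order $K^{2\gamma+3-3\alpha}/(\varepsilon^3\beta^2\delta)$, whereas $\Lambda_\infty\le2K/(\varepsilon^3\beta^2\delta)$. Thus $3\alpha/2-1$ is the largest $\gamma$ for which the worst case over all schedules grows at most linearly in $K$.

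**Remark 5.5.** The kernels in Theorem 5.1(i) are nonreversible, and this matters. Identity (3.2) does not use the support of $y_t$. With $y_t=\bar f$ it reads
$$
v=\langle\bar f,h_0\rangle+\sum_{t=1}^{n-1}\langle\bar f,(I+P_t)h_t\rangle .
$$
If $P_t$ is reversible, then $d_t^2=\langle h_t,(I-P_t^2)h_t\rangle$. By the spectral theorem and Cauchy–Schwarz, the $t$th summand is at most $\sigma_{\rm as}(P_t,f)\,d_t$, where $\sigma^2_{\rm as}$ is the asymptotic variance of a single kernel. Hence $v\le\|\bar f\|^2+\sum_{t=1}^{n-1}\sigma_{\rm as}^2(P_t,f)$. For a stationary start and reversible kernels, no resonance term arises.

## 6. Examples

### 6.1. Two alternating kernels

Let $\mathcal X=\{a,b,c,d,+,-\}$. Define kernels $P^+$ and $P^-$ by
$$
a\to b,\qquad b\to c\text{ or }\pm\ \ (\text{probability }\tfrac12\text{ each}),\qquad c\to\mp,\qquad\mp\to d,\qquad\pm\to a,\qquad d\to a,
$$
where the upper signs refer to $P^+$. Both kernels preserve $\pi=(2,2,1,1,1,1)/8$. Each is irreducible and has cycles of lengths 3 and 5, so it is aperiodic.

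Both satisfy the minorization with $J=\{a\}$, $\beta=1$ and $\nu(\{b\})=1$. Both satisfy geometric drift with $V=(1,12,8,2,4,4)$, $\lambda=1/2$ and $K=12$. The bounds of [11] therefore apply to each kernel and to every mixture of them.

Now start at $b$ and apply $P^+,P^-,P^+,P^-,\dots$. Every block of four states is either $(b,+,d,a)$ or $(b,c,+,a)$. For $f=\mathbb I_{\{+\}}-\mathbb I_{\{-\}}$ we have $\theta=0$, but $\hat\theta_n\to1/4$. Of our assumptions, only $\nu(J)>0$ fails.

### 6.2. A circular buffer

Assume (5.1) and $k\ge2$. Let $\ell:=\min\{k,\lfloor L/14\rfloor\}$, and let $q$ be the largest multiple of $\ell$ not exceeding $L/14$. Then
$$
\ell\ge2,\qquad\ell\ge\frac{\min\{k,L\}}{18},\qquad q\ge3,\qquad\frac L{28}\le q\le\frac L{14}. \tag{6.1}
$$

The state space consists of the pairs $(j,e)$ with $0\le j<q$ and $e\in\{0,1\}$, the integers $q,\dots,2q-1$, and a point $*$. We call $e$ the *lane*. Put
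$$
p:=\frac1{3q},\qquad\rho:=\frac{\beta^2\delta}{1-\beta\delta}\le1 .
$$
We first define a single kernel $Q$.

| From | Transition |
|---|---|
| $(j,e)$, $j\le q-2$ | to $(j+1,1-e)$ with probability $p$, otherwise to $(j+1,e)$ |
| $(q-1,e)$ | to $q+1$ with probability $\rho$, otherwise to $q$ |
| $j$, $q\le j\le2q-3$ | to $j+1$ |
| $2q-2$ | to $*$ with probability $\beta\delta$, otherwise to $2q-1$ |
| $2q-1$ | to $(0,0)$ or $(0,1)$, with probability $1/2$ each |
| $*$ | to $*$ with probability $\beta\delta$, to $2q-1$ with probability $\beta(1-\delta)$, to each $(0,e)$ with probability $(1-\beta)/2$ |

The chain goes round a cycle of nominal length $2q$. It is delayed at $*$ with probability only $\beta^2\delta$, and the shortcut to $q+1$ cancels the mean delay. In each round, every state $(j,e)$ is visited once with probability $1/2$ and otherwise not at all. The unique stationary law $\pi$ therefore gives these states equal mass.

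Let $J:=\{2q-2,*\}$, $\nu(\{*\}):=\delta$ and $\nu(\{2q-1\}):=1-\delta$. Let $V:=K-\varepsilon K^\alpha D$, where
$$
D(j,1)=D(2q-1)=D(*)=0,\qquad D(j,0)=3q+3j,\qquad D(j)=5q+j\quad(q\le j\le2q-2).
$$

To obtain a schedule, we relabel lane 1 as time passes. Write $j=j_1\ell+j_2$ with $0\le j_2<\ell$, and set
$$
\psi_t(j,1):=\big(j_1\ell+((j_2-t)\bmod\ell),\,1\big).
$$
Let $\psi_t$ fix all other states, and define
$$
P_t(x,x'):=Q(\psi_{t-1}^{-1}x,\psi_t^{-1}x').
$$
If $(Y_t)$ has kernel $Q$, then $X_t:=\psi_t(Y_t)$ follows this schedule.

**Proposition 6.1 (Drift and minorization).** *The kernel $Q$ and the schedule $(P_t)$ preserve $\pi$ and satisfy Assumptions 2.1 and 4.1. Moreover, $P_{t+\ell}=P_t$.*

*Proof.* The minorization for $Q$ can be read from the table. Since $0\le D\le7q\le L/2$, we have $1\le K/2\le V\le K$. In particular, $QV\le K$ on $J$.

Outside $J$ it suffices to check $QD\ge D+1$, because then $QV\le V-\varepsilon K^\alpha\le V-\varepsilon V^\alpha$. For $j\le q-2$, the number $pD(j+1,0)$ lies in $[1,2]$. Hence $QD-D$ equals $pD(j+1,0)\ge1$ at $(j,1)$, and $3-pD(j+1,0)\ge1$ at $(j,0)$. It is at least 3 at $(q-1,e)$, equals 1 at $q,\dots,2q-3$, and equals $3q/2$ at $2q-1$.

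Finally, each permutation $\psi_t$ preserves $\pi$, $V$, $J$ and $\nu$, and $\psi_{t+\ell}=\psi_t$. ∎

Let $\omega$ be the angle $2\pi/\ell$. Define a complex function by $f(j,1):=K^\gamma\mathrm e^{-\mathrm i\omega j}$ and $f:=0$ elsewhere. Then $|f|\le V^\gamma$, and $\pi(f)=0$ because $\ell\ge2$ divides $q$. We take $f_1$ and $f_2$ to be its real and imaginary parts. By construction,
$$
f(X_t)=\mathrm e^{\mathrm i\omega t}f(Y_t). \tag{6.2}
$$

### 6.3. Bounds obtained from convergence rates

The last example also has a consequence for a single kernel. Take $\alpha=1$, $\gamma=1/2$ and $k=\infty$. Let $r_j$ be the operator norm of $Q^j-\pi$ on functions bounded by a multiple of $V^{1/2}$. In stationarity, $|\mathbb E f(Y_0)\overline{f(Y_j)}|\le\pi(V)r_j$. Expanding the square of $\sum_{t<n}f(X_t)$ and using (6.2) and Theorem 5.1(i), we get
$$
\pi(V)\Big(1+2\sum_{j\ge1}r_j\Big)\ge10^{-10}\,\frac{K}{\beta^2\delta(1-\lambda)^3}. \tag{6.3}
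$$

The leading coefficient in [12, Corollary 3.2] is the left side of (6.3), with each $r_j$ replaced by a geometric upper bound. Even with the exact $r_j$, that method loses a factor of order $1/(\beta\delta(1-\lambda))$ against (1.1) in the worst case. Thus the advantage of the direct approach, observed numerically in [11], cannot be removed by improving convergence rates.

Since $Q$ is a constant schedule, (6.3) also shows that summing convergence rates cannot give the dependence on $k$ in Theorem 4.2.

## 7. Preliminary lemmas

Throughout this section, Assumptions 2.1 and 4.1 are in force. Put $W:=V^{\alpha/2}$, so that $F\le W$. Jensen's inequality and concavity give, for $\eta\in(0,1]$,
$$
P_tV^\eta\le V^\eta-\eta\varepsilon V^{\eta+\alpha-1}\ \text{ outside }J,\qquad P_tV^\eta\le K^\eta\ \text{ on }J \tag{7.1}
$$
(cf. [7, Lemma 3.5]). We use $\eta=\alpha/2$, $2\alpha-1$ and $\alpha$, all of which lie in $[1/3,1]$. The corresponding functions $V^{\eta+\alpha-1}$ are $F$, $F^2$ and $FW$.

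**Lemma 7.1.** *For $\eta\in[1/3,1]$:*

*(i) $\pi(V^\alpha)\le B\pi(J)$, and hence $1/u\le\pi(V^\alpha)/u\le B/\beta$;*

*(ii) $\mathbb E_{s,x}\sum_{t=s}^{S_s}V^{\eta+\alpha-1}(X_t)\le V^\eta(x)/(\eta\varepsilon)$;*

*(iii) $\mathbb E_{s,x}\sum_{t=s}^{T-1}V^{\eta+\alpha-1}(X_t)\le\big(V^\eta(x)+K^\eta/\beta\big)/(\eta\varepsilon)$.*

*In particular, $S_s$ and $T$ are almost surely finite.*

*Proof.* Since $V^\eta\ge\eta\varepsilon V^{\eta+\alpha-1}$, inequality (7.1) implies
$$
P_tV^\eta\le V^\eta-\eta\varepsilon V^{\eta+\alpha-1}+K^\eta\mathbb I_J\quad\text{everywhere}. \tag{7.2}
$$

(i) For $M>0$, consider $V\wedge M-(V-\varepsilon V^\alpha+K\mathbb I_J)\wedge M$. This function is at least $-K$. It is at most $V\wedge M-P_1(V\wedge M)$, so its $\pi$-integral is nonpositive. Let $M\to\infty$ and apply Fatou's lemma.

(ii) By (7.1), the process $V^\eta(X_t)+\eta\varepsilon\sum_{r=s}^{t-1}V^{\eta+\alpha-1}(X_r)$, stopped at $S_s$, is a supermartingale. Bound its first term below by $\eta\varepsilon V^{\eta+\alpha-1}(X_t)$ and use monotone convergence.

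(iii) Sum (7.2) up to $T$, which is a stopping time of the filtration generated by $(X_r)_{r\le t}$ and $(\Gamma_r)_{r<t}$. Then use
$$
\beta\,\mathbb E_{s,x}\sum_{t=s}^{T-1}\mathbb I_J(X_t)=\mathbb E_{s,x}\sum_{t=s}^{T-1}\Gamma_t\le1.\qquad∎
$$

**Lemma 7.2.** *For every measure $\mu$ of total mass at most one,*
$$
\Big\|\sum_{t=s}^{T-1}F(X_t)\Big\|_{s,\mu}\le\frac3\varepsilon\Big(\sqrt{\mu(V^\alpha)}+\frac{2\sqrt K}\beta\Big).
$$

*Proof.* Put $\kappa:=\alpha\varepsilon/2\ge\varepsilon/3$ and $z:=K^{\alpha/2}/\beta$. Expand the square and condition at the earlier time. Applying Lemma 7.1(iii) in each of the following two lines gives
$$
\begin{aligned}
\mathbb E_{s,x}\Big(\sum_{t=s}^{T-1}F(X_t)\Big)^2&\le\frac2\kappa\,\mathbb E_{s,x}\sum_{t=s}^{T-1}F(X_t)\big(W(X_t)+z\big)\\
&\le\frac{W(x)^2+z^2+2z(W(x)+z)}{\kappa^2}\le\frac{(W(x)+2z)^2}{\kappa^2}.
\end{aligned}
$$
Integrate against $\mu$ and use Minkowski's inequality. ∎

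## 8. Proofs for Sections 4 and 5

We first treat a stationary start.

**Proposition 8.1.** *Let Assumptions 2.1 and 4.1 hold, and let $\pi(f_t)=0$ and $|f_t|\le F$ for all $t\ge0$. Suppose that either $k=\infty$, or the schedule has period at most $k$ and $f_t$ does not depend on $t$. Then*
$$
\Big\|\sum_{t<n}f_t(X_t)\Big\|_\pi\le35\sqrt{\Lambda_k\,(n+3\Lambda_k)} .
$$

*Proof.* Put $n_0:=3\sqrt B/\varepsilon$ and $n_1:=n+n_0$. Since $2-1/\alpha\ge1/2$, we have $n_0\le3\Lambda^{\rm exc}$. Define
$$
w_t(x):=\mathbb E_{t,x}\sum_{r=t}^{S_t}f_r(X_r),\qquad y_t:=\mathbb I_JP_{t+1}w_{t+1}.
$$
By Lemma 7.1, $|w_t|\le3W/\varepsilon$ and $\|w_t\|\le n_0$. The Markov property gives $w_t=f_t+\mathbb I_{J^c}P_{t+1}w_{t+1}$, that is,
$$
f_t=(w_t-P_{t+1}w_{t+1})+y_t. \tag{8.1}
$$

*The first part of (8.1).* Its sum along the trajectory is
$$
\Big[w_0(X_0)+\sum_{t=1}^{n-1}\big(w_t(X_t)-P_tw_t(X_{t-1})\big)\Big]-P_nw_n(X_{n-1}).
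$$
By orthogonality, the bracket has second moment
$$
\sum_{t<n}\big(\|w_t\|^2-\|P_{t+1}w_{t+1}\|^2\big)+\|P_nw_n\|^2 .
$$
We have $\|P_{t+1}w_{t+1}\|\ge\|w_t-f_t\|$. Hence each summand is at most
$$
2\langle f_t,w_t\rangle\le6\pi(V^{2\alpha-1})/\varepsilon\le6\Lambda^{\rm exc},
$$
by Jensen's inequality and Lemma 7.1(i). The first part therefore has norm at most
$$
\sqrt{6n\Lambda^{\rm exc}}+2n_0\le\sqrt{6n\Lambda^{\rm exc}}+\sqrt{12n_0\Lambda^{\rm exc}}\le\sqrt{18n_1\Lambda^{\rm exc}}. \tag{8.2}
$$

*The second part of (8.1).* We bound the two quantities in Theorem 3.1. For $x\in J$, Cauchy–Schwarz, Lemma 7.1(ii) and (7.1) give
$$
y_t(x)^2\le\mathbb E_{t,x}(S_{t+1}-t)\cdot\mathbb E_{t,x}\sum_{r=t+1}^{S_{t+1}}F^2(X_r)\le\frac{3K^{2\alpha-1}}\varepsilon\,\mathbb E_{t,x}(S_{t+1}-t).
$$
The sum $\sum_{t<n}\mathbb I_J(X_t)(S_{t+1}-t)$ telescopes to $S_n-S_0$. Also $\mathbb E_\pi(S_n-n)\le3\pi(W)/\varepsilon\le n_0$, by Lemma 7.1 and $F\ge1$. Consequently,
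$$
\sum_{t<n}\|y_t\|^2\le\frac{3K^{2\alpha-1}}\varepsilon\,n_1. \tag{8.3}
$$

Integrating (8.1) shows that $H_t=\pi(w_t)-\pi(w_0)$. For any schedule, then,
$$
H_t^2\le\frac{36\,\pi(V^\alpha)}{\varepsilon^2}\le36\,\pi(J)\,\frac{K^{2\alpha-1}L^2}\varepsilon. \tag{8.4}
$$
Suppose now that the schedule has period $j\le k$ and $f_t$ is constant in $t$. Then $w_{t+j}=w_t$, so $H_t$ vanishes at multiples of $j$. Thus $H_t$ is the sum of fewer than $k$ terms $\pi(y_s)$ immediately preceding $t$. Since $\pi(y_s)^2\le\pi(J)\|y_s\|^2$, we obtain
$$
\sum_{t<n}H_t^2\le k^2\pi(J)\sum_{t<n}\|y_t\|^2. \tag{8.5}
$$

In both cases of the proposition, (8.3)–(8.5) give
$$
\frac1{\beta^2\delta\pi(J)}\sum_{t<n}H_t^2\le36\,n_1\Lambda^{\rm res}_k .
$$
By Theorem 3.1, the second part has norm at most $(\frac52\sqrt3+30)\sqrt{n_1\Lambda_k^{\rm res}}$. Add (8.2) and apply Cauchy–Schwarz, noting that $18+(\frac52\sqrt3+30)^2<35^2$. ∎

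*Proof of Theorem 4.2.* Let $Z_s:=\sum_{t=s}^{n-1}\bar f(X_t)$, with $Z_s=0$ for $s\ge n$. Proposition 8.1 applies to every shift of the schedule, so
$$
\|Z_s\|_{s,\pi}\le R:=35\sqrt{n\Lambda_k}+61\Lambda_k .
$$
By (2.1), $M:=\max_s\|Z_s\|_{s,\nu}$ is at most $R/\sqrt u$, and in particular finite. We shall remove the factor $u^{-1/2}$. Put
$$
m:=\lfloor40000\,\Lambda_\infty B/\beta\rfloor,\qquad G:=m\sqrt{B/\beta}.
$$
Since $\Lambda_\infty\ge1/\varepsilon$, both $9\sqrt B/(\varepsilon\beta)$ and $122\Lambda_k$ are at most $G$.

Split $Z_s$ at the first regeneration. For any $\mu$ of mass at most one, Lemma 7.2 gives
$$
\|Z_s\|_{s,\mu}\le\frac3\varepsilon\Big(\sqrt{\mu(V^\alpha)}+\frac{2\sqrt K}\beta\Big)+\sqrt{\mu(\mathcal X)}\,M. \tag{8.6}
$$

Fix $s$ and let $\nu_t:=\nu P_{s+1}\cdots P_t$ for $t\ge s$. By (2.1), $\nu_t\le\pi/u$, so $\nu_t(F^2)\le\nu_t(V^\alpha)\le B/\beta$. Let $\mu_t:=(\nu_t-\pi)_+$, and choose sets $E_t$ with $\mu_t(\mathcal X)=\nu_t(E_t)-\pi(E_t)$.

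Apply Proposition 8.1 with $k=\infty$ to $f_t=\mathbb I_{E_t}-\pi(E_t)$. Together with (2.1) and Lemma 7.1(i), it gives
$$
\sum_{t=s}^{s+m-1}\mu_t(\mathcal X)=\mathbb E_{s,\nu}\sum_{t=s}^{s+m-1}f_t(X_t)\le35\sqrt{2m\Lambda_\infty B/\beta}\le\frac m4 .
$$
Hence $\mu_r(\mathcal X)\le1/4$ for some $r\in[s,s+m)$. Since $\nu_r\le\pi+\mu_r$ and $\mu_r\le\nu_r$, inequality (8.6) yields
$$
\|Z_s\|_{s,\nu}\le\sum_{t=s}^{r-1}\sqrt{\nu_t(F^2)}+\|Z_r\|_{r,\pi}+\|Z_r\|_{r,\mu_r}\le G+R+G+\frac M2 .
$$
Maximizing over $s$ gives $M\le2R+4G\le70\sqrt{n\Lambda_k}+5G$. Finally, (8.6) with $s=0$ and $\mu=\xi$ gives
$$
\|Z_0\|_\xi\le70\sqrt{n\Lambda_k}+\frac{3\sqrt{\xi(V^\alpha)}}\varepsilon+6G .
$$
Dividing by $n$ completes the proof. ∎

*Proof of Theorem 5.1.* (i) We use the schedule and the complex function $f$ of Section 6.2. Let $1\le\tau_0<\tau_1<\cdots$ be the successive positive times at which $Y_t\in\{(0,0),(0,1)\}$. Write $\tau_{m+1}-\tau_m=2q+\zeta_m$, and let $R_m$ count the visits to lane 1 during $[\tau_m,\tau_{m+1})$.

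The pairs $(R_m,\zeta_m)$ are i.i.d. and independent of $\tau_0$. Moreover, $R_m$ is independent of $\zeta_m$, and $\mathbb ER_m=q/2$. For any initial law, $\mathbb E\tau_0\le2q+2$, since the mean delay starting from $*$ is $\beta/(1-\beta\delta)\le2$.

*The length of a round.* We have $\zeta_0=A-A'$ with $A$ and $A'$ independent. Here $A'$ is Bernoulli with mean $\rho$ and records the shortcut, while $A$ counts the extra steps spent in $\{*,2q-1\}$. From the table,
$$
\mathbb P(A\ge j)=\beta^2\delta(\beta\delta)^{j-1},\qquad j\ge1 .
$$
Thus $\mathbb EA=\rho$. Since $\beta\delta\le1/2$, we also have
$$
\mathbb EA^2\le6\beta^2\delta,\qquad\mathbb P(A=0)\ge\tfrac12,\qquad\mathbb P(A=1)\ge\tfrac12\beta^2\delta .
$$
In particular, $\mathbb E\zeta_0=0$ and $\mathbb E\zeta_0^2\le8\beta^2\delta$. For $\varphi:=\mathbb E\,\mathrm e^{\mathrm i\omega\zeta_0}$, it follows that
$$
|1-\varphi|\le\tfrac12\omega^2\,\mathbb E\zeta_0^2\le\frac{160\,\beta^2\delta}{\ell^2} \tag{8.7}
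$$
and
$$
1-|\varphi|^2\ge1-|\mathbb E\,\mathrm e^{\mathrm i\omega A}|^2\ge2\,\mathbb P(A=0)\,\mathbb P(A=1)(1-\cos\omega)\ge\frac{4\beta^2\delta}{\ell^2}. \tag{8.8}
$$

*The sum over rounds.* Put $U_m:=\mathrm e^{\mathrm i\omega\tau_m}$ and $N:=\min\{m\ge0:\tau_m\ge n\}$. By (6.2), round $m$ contributes $K^\gamma R_mU_m$ to the sum of $f(X_t)$. Allowing for the two incomplete rounds,
$$
\Big|K^{-\gamma}\sum_{t<n}f(X_t)-\sum_{m<N}R_mU_m\Big|\le2q. \tag{8.9}
$$
The hypothesis on $n$ implies $n\ge400q\ell^2/(\beta^2\delta)$. The stopping time $N$ is bounded, so Wald's identity gives
$$
\mathbb EN\ge\frac{n-2q-2}{2q}\ge\frac n{4q}.
$$

Since $\ell$ divides $q$, we have $U_{m+1}=U_m\mathrm e^{\mathrm i\omega\zeta_m}$. Therefore
$$
\sum_{m<N}R_mU_m=\sum_{m<N}U_m\chi_m+\frac q2\cdot\frac{U_0-U_N}{1-\varphi},\qquad
\chi_m:=R_m-\frac q2+\frac q2\cdot\frac{\mathrm e^{\mathrm i\omega\zeta_m}-\varphi}{1-\varphi}.
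$$
Each $\chi_m$ is centred and independent of $\tau_0$ and the earlier rounds, which determine $U_m\mathbb I(m<N)$. Orthogonality and (8.8) give
$$
\mathbb E\Big|\sum_{m<N}U_m\chi_m\Big|^2=\mathbb EN\cdot\mathbb E|\chi_0|^2\ge\frac{q^2x^2}{|1-\varphi|^2},\qquad x^2:=\frac{n\beta^2\delta}{4q\ell^2}\ge100 .
$$
Using (8.9) and $|1-\varphi|\le2$, we obtain
$$
K^{-\gamma}\Big\|\sum_{t<n}f(X_t)\Big\|_\xi\ge\frac{q(x-5)}{|1-\varphi|}\ge\frac{qx}{2|1-\varphi|}.
$$
By (8.7) and (6.1),
$$
\mathbb E_\xi\Big|\sum_{t<n}f(X_t)\Big|^2\ge\frac{nK^{2\gamma}q\ell^2}{16\cdot160^2\,\beta^2\delta}\ge2\cdot10^{-10}\,\frac{nK^{2\gamma}L\min\{k,L\}^2}{\beta^2\delta}.
$$
Either the real or the imaginary part accounts for at least half of the left side. This proves (i).

(ii) Let $\mathcal X=\{0,+,-\}$ and $J=\{0\}$. Put
$$
M:=\Big(\frac{K-1}\varepsilon\Big)^{1/\alpha},\qquad a:=\frac{K-1}{M-1}.
$$
By (5.1), $M\ge KL/2$, so $a\le1/2$. From $0$, move to each of $\pm$ with probability $a/2$. From $\pm$, move to $0$ with probability $a$. Otherwise stay put. With $V(0)=1$ and $V(\pm)=M$, Assumption 4.1 holds with equality.

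For Assumption 2.1, take $\nu=P(0,\cdot)$ if $\delta\le1-a$. Otherwise take $\nu(\{0\})=\delta$ and $\nu(\{\pm\})=(1-\delta)/2$. This choice is valid because $\beta\delta\le1/2\le1-a$ and $1-\delta<a$.

Here $\pi=(1/2,1/4,1/4)$. Let $f(0)=0$ and $f(\pm)=\pm M^{3\alpha/2-1}$, so that $\theta=0$ and $Pf=(1-a)f$. The chain is finite and irreducible, so $n\cdot\mathrm{MSE}$ converges to the asymptotic variance. Since $a\le2\varepsilon M^{\alpha-1}$ and $K-1\ge K/2$, this variance is
$$
\frac{M^{3\alpha-2}}2\cdot\frac{2-a}a\ge\frac38\cdot\frac{M^{2\alpha-1}}\varepsilon\ge\frac3{16}\Lambda^{\rm exc}.\qquad∎
$$

## References

[1] Albritton, D., Armstrong, S., Mourrat, J.-C. and Novack, M. (2024). Variational methods for the kinetic Fokker–Planck equation. *Anal. PDE* **17**.

[2] Andrieu, C. (2016). On random- and systematic-scan samplers. *Biometrika* **103**. arXiv:1504.03467.

[3] Andrieu, C., Fort, G. and Vihola, M. (2015). Quantitative convergence rates for subgeometric Markov chains. *J. Appl. Probab.* **52**. arXiv:1309.0622.

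[4] Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* **15** 700–738.

[5] Douc, R., Moulines, E. and Rosenthal, J. S. (2004). Quantitative bounds on convergence of time-inhomogeneous Markov chains. *Ann. Appl. Probab.* **14** 1643–1665.

[6] Glynn, P. W., Lin, N. and Liu, Y. (2025). Computable bounds on the solution to Poisson's equation for general Harris chains. arXiv:2504.01703.

[7] Jarner, S. F. and Roberts, G. O. (2002). Polynomial convergence rates of Markov chains. *Ann. Appl. Probab.* **12** 224–247.

[8] Laitinen, P. and Vihola, M. (2024). An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.

[9] Lau, A. and Yano, K. (2026). The law of large numbers for time-inhomogeneous Markov chains under general conditions. arXiv:2603.17422.

[10] Li, H. and Qin, Q. (2024). Multivariate strong invariance principle and uncertainty assessment for time in-homogeneous cyclic MCMC samplers. arXiv:2405.10194.

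[11] Łatuszyński, K., Miasojedow, B. and Niemiro, W. (2013). Nonasymptotic bounds on the estimation error of MCMC algorithms. *Bernoulli* **19** 2033–2066.

[12] Łatuszyński, K. and Niemiro, W. (2011). Rigorous confidence bounds for MCMC under a geometric drift condition. *J. Complexity* **27** 23–38. arXiv:0908.2098.

[13] Maire, F., Douc, R. and Olsson, J. (2014). Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. *Ann. Statist.* **42**. arXiv:1307.3719.

[14] Qin, Q. and Hobert, J. P. (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis. *Ann. Appl. Probab.* **31**. arXiv:2003.09555.

[15] Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* **44** 458–475.

[16] Sethuraman, S. and Varadhan, S. R. S. (2005). A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. *Electron. J. Probab.* **10** 1221–1235.
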